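# THE LIMITING SUPPORT OF A PARTIALLY PARALLEL GIBBS SAMPLER CAN ENCODE ANY LINEAR SPACE COMPUTATION

Claude

*Autonomous unpublished manuscript*

We study annealing with Trouvé's partially parallel Gibbs sampler for nearest neighbor spin glasses without external field, on finite rectangles of $\mathbb Z^2$ with free boundary conditions. We prove that every length preserving function of binary words that is computable in linear space is realized by two patterns of interactions. When the patterns are laid out according to an input word, the zero temperature limit of the invariant measure spells the output, while the ground states spell zeros. The same patterns serve for all sizes and all updating probabilities in $(0,1)$, and every interaction may be perturbed by a fixed amount. It follows that deciding whether the algorithm finds the ground states is PSPACE-complete, even for bounded interactions on strips of one fixed width. For periodic interactions it is undecidable whether it finds them on every square whose side is a multiple of the period.

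*Key words and phrases.* Simulated annealing, parallel algorithms, limiting support, spin glasses, metastability, computational complexity.

## 1. Introduction.

Simulated annealing rests on a simple fact. If the spins of a finite system are resampled one at a time, the invariant measure is the Gibbs measure, and as the temperature vanishes this measure concentrates on the global maxima of the energy $H$ (the ground states). Since the method is slow, one would like to update many spins at once. This changes the invariant measure, and one has to find out what the modified algorithm selects.

In the scheme of Trouvé [14], every site is resampled at each step with probability $\tau\in(0,1)$, independently of the others. He showed that the invariant measure has a zero temperature limit, whose support does not depend on $\tau$. The algorithm is said to *work* if this *limiting support* consists of ground states. Simulations of two dimensional spin glasses by Gaudron and Trouvé [9] were encouraging.

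Ferrari, Frigessi and Schonmann [6] proved that the algorithm works for generic nearest neighbor chains and for the two dimensional ferromagnet with constant interactions. Their counterexamples rely on exact ties between interactions, which suggested that failure is a degenerate phenomenon. The same chain appears in game theory, where Alós-Ferrer and Netzer [1] describe the limiting support by a minimization over spanning trees of the configuration space. It has also been proposed for annealing hardware under the name $\varepsilon$-SCA. Fukushima-Kimura, Kamijima, Kawamura and Sakai [8] report very good performance and point out the absence of a theory that says when it succeeds.

We show here that a tractable general theory cannot be expected, even for nearest neighbor spin glasses on rectangles of $\mathbb Z^2$ with zero field and free boundary conditions. In this class the limiting support can be made to display the result of an arbitrary linear space computation, of which the ground states show no trace (Theorem 2). No ties are involved: the conclusion holds on a ball of interactions whose radius does not shrink with the volume. We draw three consequences.

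- Deciding whether the algorithm works is PSPACE-complete (Theorem 3), although ground states of these planar models can be found in polynomial time (see Barahona [2]).
- For periodic interactions, it is undecidable whether the algorithm works on all squares made of whole periods (Theorem 4). For the constant ferromagnet this is the question settled in [6].
- For i.i.d. Gaussian interactions, with high probability the algorithm misses the maximal energy by an amount proportional to the volume (Theorem 5).

Computations have been embedded in related systems before. Orponen [12] used the transients of deterministic symmetric networks with large weights. Goles, Montealegre, Salo and Törmä [10] used majority networks with a designed updating schedule, and Fabrikant and Papadimitriou [5] used games that need not have a potential. Gu, Weedbrook, Perales and Nielsen [11] placed the computation in the ground state of an Ising model. Here the interactions are symmetric, planar and bounded, the schedule is random, and the ground states are trivial. Moreover, the statement concerns the invariant measure, so that we have no control of the initial condition.

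Section 2 contains the definitions and the main theorem. In Section 3 we show that a frustrated plaquette turns symmetric interactions into one-way interactions, and that two signals can cross in the plane if one is carried by the value of a spin and the other by the frequency of its fluctuations. The main theorem is proved in Section 4, and its consequences in Section 5.

A practical remark is in order. All our results concern the limit of zero temperature at fixed volume, which is the limit reached by logarithmic cooling. Our patterns are large, and we do not estimate how low the temperature must be. The results are therefore compatible with good performance in short runs.

## 2. The partially parallel Gibbs sampler.

Let $\Lambda\subset\mathbb Z^2$ be a finite rectangle, let $\Omega=\{-1,+1\}^\Lambda$, and let

$$H(\eta)=\sum_{\langle x,y\rangle}J_{x,y}\eta(x)\eta(y),\tag{1}$$

where the sum runs over the nearest neighbor bonds inside $\Lambda$. Let $\Omega^*$ be the set of global maxima of $H$. Put

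$$k_x(\eta)=\eta(x)\sum_yJ_{x,y}\eta(y),\qquad \varepsilon=e^{-2\beta}.$$

Flipping the spin at $x$ alone lowers $H$ by $2k_x(\eta)$. In one step of the partially parallel Gibbs sampler the spins flip independently, the one at $x$ with probability $\tau/(1+\varepsilon^{-k_x(\eta)})$. Denote the invariant measure by $\mu_{\tau,\beta}$.

**THEOREM 1** (Trouvé [14]; see [6], Section 2). *For $0<\tau<1$ the limit $\mu_{\tau,\infty}=\lim_{\beta\to\infty}\mu_{\tau,\beta}$ exists, and its support does not depend on $\tau$. If $\beta_t$ increases to infinity and $\beta_t\le c\ln t$, where $c>0$ is small enough in terms of $H$, $\Lambda$ and $\tau$, then the law of the annealed chain converges to $\mu_{\tau,\infty}$.*

We will use only the orders of magnitude of the transition probabilities. Throughout, $C$ denotes constants that may depend on everything except $\beta$. Call a family $Q_\beta$ of stochastic matrices on $\Omega$ *$\delta$-admissible for $J$* if for all $\eta,\eta'$

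$$C^{-1}\prod_{x:\,\eta'(x)\ne\eta(x)}\varepsilon^{(k_x(\eta)+\delta)^+}\le Q_\beta(\eta,\eta')\le\prod_{x:\,\eta'(x)\ne\eta(x)}\varepsilon^{(k_x(\eta)-\delta)^+}.\tag{2}$$

The probability of a flip lies between $(\tau/2)\varepsilon^{k_x^+}$ and $\varepsilon^{k_x^+}$, and the probability of no flip is at least $1-\tau$. Hence, for $0<\tau<1$, the sampler of any $J'$ with $\|J'-J\|_\infty\le\delta/4$ is $\delta$-admissible for $J$.

Our starting point is the antiferromagnetic triangle of [6]. Give its bonds the values $-L$, $-L-A$ and $-L-A$, with $L\gg A>0$. In a ground state the two spins on the weak bond flip together with probability of order $\varepsilon^{2A}$. As observed in [6], this tends to zero. However, the configuration so reached has relative Gibbs weight $\varepsilon^{2A+2L}$, which is far smaller. Breaking the tie thus leaves a cheap way of losing a great deal of energy, and this can be used to cross barriers.

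To state the main theorem we need some terms. A *linear space function* is a length preserving map $f$ of binary words, computed by a deterministic one-tape Turing machine that stays on the cells holding its input $w$, senses the two ends, and halts with $f(w)$ on the tape. The tape alphabet is arbitrary, so this covers all length preserving maps computable in space $O(|w|)$.

A *pattern* of size $K$ assigns an integer to each bond going right or up from a site of $\{1,\dots,K\}^2$. Given two patterns $J^0,J^1$, a word $w\in\{0,1\}^M$ and $M'\ge1$, divide

$$\Lambda=\{1,\dots,KM\}\times\{1,\dots,KM'\}$$

into $K\times K$ *tiles*. Put the pattern $J^{w_i}$ on every tile of the $i$th column, and discard the bonds that leave $\Lambda$. Call the result $J^w$. Suppose also that two sites of the basic tile are marked. A configuration *spells* $v\in\{0,1\}^M$ if, in every tile of the $i$th column, the marked spins agree when $v_i=0$ and disagree when $v_i=1$.

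**THEOREM 2.** *From a machine for a linear space function $f$ one can compute $K$, two patterns $J^0,J^1$ of size $K$ and two marked sites with the following property. For all $M,M'\ge1$ and $w\in\{0,1\}^M$ there are a configuration $\sigma$ spelling $0^M$ and a configuration $\xi$ spelling $f(w)$ such that, whenever $\|J-J^w\|_\infty\le1$:*

*(i) $\Omega^*=\{\sigma,-\sigma\}$;*

*(ii) $\mu_{\tau,\infty}=\frac12\delta_\xi+\frac12\delta_{-\xi}$ for every $\tau\in(0,1)$;*

*(iii) $H(\sigma)-H(\xi)\ge M'\sum_if(w)_i$, and $\xi=\sigma$ if $f(w)=0^M$.*

## 3. Metastable dynamics of frustrated plaquettes.

A *network* is a finite set $I$ of *cells*, with numbers $c_i$ and with *arrows* $e:j\to i$ between distinct cells, carrying weights $g_e$. Parallel arrows are allowed, and at most three arrows enter each cell. For $m\in\{-1,+1\}^I$ define the field at $i$ and the *cost* of flipping $i$ by

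$$h_i(m)=\sum_{e:j\to i}g_em_j,\qquad \kappa_i(m)=c_i+m_ih_i(m).$$

No symmetry is assumed: $j$ may influence $i$ without being influenced by it. We write $m^i$ for $m$ with cell $i$ flipped.

*Layouts.* A *layout* of the network is a partition of $\Lambda$ into sets $\Lambda_i$, $i\in I$, of the following form. The set $\Lambda_i$ contains a unit plaquette with corners $x_i,y_i,p_i,u_i$ in cyclic order. We call $p_i$ the *root* and the other corners *ports*. The remaining sites of $\Lambda_i$ are its *wire*. Together with $p_i$ they are the vertices of a chosen tree of lattice bonds, rooted at $p_i$, in which $p_i$ has exactly one child. Each arrow $j\to i$ is assigned a bond from a wire site of $j$ to a port of $i$, and different arrows use different ports.

Take $W\ge1$ with $|c_i|+\sum_{e\text{ into }i}|g_e|\le W$ for all $i$. Put $A=10W$ and $B=100W$, and let $L$ be at least $B$ times the size of the largest wire. Choose the interactions as follows.

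(a) On the plaquette of cell $i$,
$$J_{x,y}=-L,\qquad J_{y,p}=L+A+c_i,\qquad J_{p,u}=L+2A,\qquad J_{u,x}=L+A.$$

(b) The bond from a wire site $q$ to its parent has value $Bn(q)$, where $n(q)$ is the number of descendants of $q$, including $q$.

(c) The bond assigned to an arrow $e$ has value $g_e$.

(d) Bonds between wire sites of different cells, called *passive*, have arbitrary values in $[-W,W]$.

All other bonds have value zero. A configuration is *coherent* if it is constant on each $\Lambda_i$. We identify it with an element $m$ of $\{-1,+1\}^I$.

**LEMMA 1.** *Let $Q_\beta$ be $\delta$-admissible for these interactions, with $\delta\le1$. Its invariant measure gives the coherent configurations a probability tending to one. Let $\nu$ be this measure conditioned on coherence. Then $\nu$ is invariant for jump rates $R$ which satisfy*

$$C^{-1}\varepsilon^{\kappa_i(m)+3\delta}\le R(m,m^i)\le C\varepsilon^{\kappa_i(m)-3\delta},\tag{3}$$

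*and $R(m,m')\le C\varepsilon^{20}$ if $m$ and $m'$ differ in more than one cell.*

PROOF. Give each site other than a root a *leader*. The leader of a wire site is its parent, that of $y$ and of $u$ is $p$, and that of $x$ is $u$. The bond to the leader exceeds the sum of the absolute values of the other bonds at the site. The margin is at least $B-3W$ at a wire site and at least $A-W$ at a port.

In a configuration that is not coherent, some site disagrees with its leader. Flipping it alone increases $H$ and, by (2), has probability at least $C^{-1}$. So the mean time to reach a coherent configuration is at most $C$. In a coherent configuration all the $k_x$ are at least $A-W$, so the probability of leaving it tends to zero. This proves the first assertion.

The measure $\nu$ is invariant for the transition matrix $P$ of the chain watched only on coherent configurations. Put $R=\varepsilon^{-3A}P$ off the diagonal.

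For the lower bound, suppose by symmetry that $m_i=+1$. Let $\phi_x,\phi_y,\phi_u$ be the fields exerted on the ports of $i$ by the bonds (c), so that their sum is $h_i(m)$. First flip $x$ and $y$ simultaneously. Here

$$k_x=A+\phi_x,\qquad k_y=A+c_i+\phi_y.$$

Next flip $u$, for which now $k_u=A+\phi_u$. After this $k_p\le-L$. Flip $p$, and then the wire sites, each after its parent; each of these steps has probability at least $C^{-1}$. The first coherent configuration reached is $m^i$, and the path has probability at least $C^{-1}\varepsilon^{3A+\kappa_i(m)+3\delta}$.

For the upper bounds, define the *price* of a path as the sum of $(k-\delta)^+$ over all its spin flips. Erase the loops of an excursion from $m$ to $m'\ne m$. The mean number of visits to any configuration during the excursion is bounded, uniformly in the starting point. Hence a given loop erasure has probability at most $C$ times the product of its transition probabilities. There are finitely many loop erasures, so $P(m,m')\le C\varepsilon^V$, where $V$ is the least price of a path from $m$ to $m'$.

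Consider such a path with price less than $5A$. It never flips a wire site that agrees with its parent. So the wire of a cell does not move until after the first flip of its root.

Suppose that the root of $i$ flips, and again let $m_i=+1$. Just before its first flip, $u$ and $y$ must both be negative, since otherwise $k_p\ge B-A-W>5A+\delta$. Just before the first flip of $u$, the site $x$ must be negative, since otherwise $k_u\ge2L$. Thus all three ports flip, and each agrees with its leader when it first does so. At these three moments, respectively,

$$k_x\ge A+\phi_x,\qquad k_y\ge A+c_i+\phi_y,\qquad k_u\ge A+\phi_u,\tag{4}$$

with the current values of the fields. These flips contribute at least $3A-W-3\delta$ to the price, and twice this number exceeds $5A$. Therefore only one root ever flips, and $m'=m^i$.

The other wires then never move, so the fields in (4) have their initial values. The price is thus at least $3A+\kappa_i(m)-3\delta$. Since $2A\ge\max(20,\kappa_i(m))$, both upper bounds follow. □

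The passive bonds do not appear in (3), although they contribute to $H$. This will let us choose the ground states independently of the dynamics.

*Fluxes.* Call $\nu(m)R(m,m')$ the *flux* from $m$ to $m'$. By invariance, the total flux into any set equals the total flux out of it.

We write $X\lesssim Y$ if $X\le C\varepsilon^{-b\delta}Y$, where $b$ is an absolute constant. Each estimate below chains together a bounded number of applications of (3), so the size of the network affects only $C$.

Each cell will have a *level* in $\{0,-20,-40,\dots\}$, and its cost will always be within $8$ of its level. Cells of higher level are slower. For $\ell\le-20$, the jumps that change some cell of level greater than $\ell$, together with the jumps that change several cells, have total flux $\lesssim\varepsilon^{\ell+12}$. We call these jumps *negligible at level $\ell$*.

*Gates.* A *gate* is a cell $i$ of level $\ell<0$ with $c_i=\ell$, whose arrows all come from cells of higher level, and for which $1\le|h_i(m)|\le3$ for all $m$.

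**LEMMA 2.** *For a gate $i$, $\nu(m_i\ne\operatorname{sgn}h_i(m))\lesssim\varepsilon^2$.*

PROOF. Apart from negligible jumps, this set is entered only by a flip of $i$ with cost at least $\ell+1$. From each of its points it can be left by a flip of $i$ with cost at most $\ell-1$. Balance the fluxes. □

*Crossings.* The usual planar crossover circuits need a constant signal in several faces of the circuit. Without an external field we have no such signal, and we use fluctuations instead. In what follows a cell and its spin have the same name.

A *crossing* with input cells $a,b$ consists of three cells $v,a',b'$, with costs

$$\kappa_v=\ell+v(2a+b),\qquad\kappa_{a'}=\ell'+a'v,\qquad\kappa_{b'}=\ell+3+b'(3v-2a').\tag{5}$$

Here $v$ and $b'$ have level $\ell$, and $a'$ has level $\ell'>\ell$. The level of $a$ must exceed $\ell'$, and that of $b$ must exceed $\ell$.

The three cells form a triangle. Draw $v$ on top, receiving $a$ from the upper left and $b$ from the upper right. Let the output of $a'$ leave to the lower right, and that of $b'$ to the lower left. This drawing is planar, and at each of the three cells the outgoing arrows are consecutive.

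The cell $v$ nearly always equals $a$, and $a'$ copies it. The rare deviations of $v$ are much more frequent when $b\ne a$, and $b'$ detects their frequency.

**LEMMA 3.** *For a crossing, $\nu\big((v,a',b')\ne(a,a,b)\big)\lesssim\varepsilon$.*

PROOF. Lemma 2 applies to $v$, and gives $\nu(v\ne a)\lesssim\varepsilon^2$. The flux into $\{a'\ne a\}$ is therefore

$$\lesssim\varepsilon^{\ell'+1}+\nu(v\ne a)\,\varepsilon^{\ell'-1}+\varepsilon^{\ell'+12}\lesssim\varepsilon^{\ell'+1}.$$

When $v=a$ this set can be left at cost $\ell'-1$. Hence $\nu(a'\ne a)\lesssim\varepsilon^2$.

It remains to study $b'$ when $a'=a$. Changes of $a$, $a'$ and $b$ are negligible at level $\ell$. By (5), the cost of flipping $b'$ is as follows.

| | $b'=a$ | $b'=-a$ |
|---|---|---|
| $v=a$ | $\ell+4$ | $\ell+2$ |
| $v=-a$ | $\ell-2$ | $\ell+8$ |

Let $E_1=\{a=a'=b,\ (v,b')\ne(a,a)\}$. This set is entered by a flip of $v$ at cost $\ell+3$ or of $b'$ at cost $\ell+4$. When $v=a$ it can be left at cost $\ell+2$. So $\nu(a=a'=b=v\ne b')\lesssim\varepsilon$.

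Let $E_2=\{a=a'=b'\ne b\}$. The flux into $E_2$ is $\lesssim\varepsilon^{\ell+2}$, and when $v=-a$ the set can be left at cost $\ell-2$. So $\nu(E_2\cap\{v=-a\})\lesssim\varepsilon^4$.

Finally let $E_3=E_2\cap\{v=a\}$. This set is entered either from outside $E_2$, or from $E_2\setminus E_3$ by a flip of $v$ at cost $\ell-1$. The flux into it is thus $\lesssim\varepsilon^{\ell+2}+\varepsilon^{\ell+3}$. It can always be left by a flip of $v$ at cost $\ell+1$. So $\nu(E_3)\lesssim\varepsilon$, and all cases are covered. □

## 4. Limiting support for tiled spin glasses.

Fix a machine $T$ for $f$. We first give an asynchronous program for the tiles which terminates from every initial condition and under every order of execution. We then realize it by a planar network. The *letter* of a tile in column $i$ is $w_i$.

*Sweeps.* Each tile has a *state* in a finite set $\{1,\dots,n\}$. A state consists of a parity in $\{0,1\}$, a status (open or closed), and finitely many data. States 1 and 2 are closed and have parity 0. They are called *idle*, and stand for the output bits 0 and 1. Each tile also has an *alarm*, which is on or off.

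Number the tiles of a row $1,\dots,M$. The *move* of tile $i$ is the first of the following that applies, if any. The scheme is a variant of Dijkstra's four-state protocol [4].

*Opening.* Either $i>1$ and the parities of tiles $i$ and $i-1$ differ; or $i=1$, the tile is closed, and it is not idle or has its alarm on. The tile reverses its parity and becomes open.

*Closing.* The tile is open, and either $i=M$ or tile $i+1$ is closed and has the same parity as tile $i$. The tile becomes closed.

In a move the tile also rewrites its data, as a function of its letter, its state, and the states (or absence) of its two neighbors in the row.

If all tiles of a row are closed and have equal parity, the moves can only occur in *sweeps*: tiles $1,\dots,M$ open in turn, and then tiles $M,\dots,1$ close in turn. Through the data, a sweep can carry a finite automaton to the right end and back. Let the data of each tile include one tape cell of $T$, with room for the head, and one digit of an $M$-digit counter. Tile 1 chooses the task of a sweep when it opens.

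1. If tile 1 was idle, the sweep writes the initial configuration of $T$ on input $w$ and sets the counter to zero, with no overflow recorded.
2. Otherwise, if tile 1 has not recorded an overflow, the sweep performs one step of $T$ (none if $T$ has halted). It also adds one to the counter, and reports any overflow to tile 1.
3. Otherwise, a sweep of parity 1 does nothing. In a sweep of parity 0 each tile, on closing, goes to state 2 if its tape symbol is 1, and to state 1 if not.

Tile 1 becomes idle only in the last case. On tapes that are not configurations of $T$, the step is defined arbitrarily and does not affect the counter. The running time of $T$ is at most its number of configurations, so we can choose the base of the counter, independently of $M$, so that $T$ halts before the overflow.

Two properties follow. Whatever the initial data, repeated sweeps eventually make tile 1 idle. If the sweeps begin with tile 1 idle, then when it is next idle the row is *finished*, meaning that each tile $i$ is in the idle state standing for $f(w)_i$.

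*Registers.* Each tile has spins $\rho,\alpha,\lambda_1,\dots,\lambda_n$, called *registers*. A register other than $\rho$ is *on* if it equals $-\rho$. The alarm is $\alpha$. The state is the least $s$ for which $\lambda_s$ is on, and it is 1 if there is no such $s$.

Each tile selects at most one of its registers, by the first of these rules that applies.

(R1) Select $\rho$ if it differs from the $\rho$ of the left neighbor or, in the first column, of the lower neighbor. This rule is void for the lower left tile.

(R2) Select $\alpha$ if it is on, unless the tile is idle and first in its row.

(R3) Let $s'$ be the state prescribed by the move of the tile, or the present state if it has no move. Select $\lambda_{s'}$ if it is off. Otherwise select, among the $\lambda_r$ with $r\ne s'$ that are on, the one of largest index, if there is one.

The flip of one selected register is called *legal*. A flip under (R3) either leaves the state unchanged or changes it to $s'$. It also brings the $\lambda$'s one step closer to the arrangement in which only $\lambda_{s'}$ is on. The rules are invariant under reversal of all spins.

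A configuration $z$ of all the registers is *terminal* if it has no legal flip.

**LEMMA 4.** *(i) There is no infinite sequence of legal flips.*

*(ii) In a terminal configuration all the $\rho$'s agree, all alarms are off, and each tile has exactly one $\lambda_s$ on. In each row the tiles are closed and of equal parity, and the first is idle.*

*(iii) In a terminal configuration $z$, switch on one alarm and perform legal flips until none is left. If the tile is not first in its row, the result is $z$. If it is first, that row ends up finished and the other rows are unchanged.*

PROOF. (i) Suppose there is an infinite sequence. Each $\rho$ flips at most once more than the one it copies, so (R1) is used finitely often. After that no alarm is switched on, so (R2) is used finitely often. Discard the initial segment containing these flips. While no state changes, only finitely many flips under (R3) are possible. Hence some row makes infinitely many moves.

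In this row, tile $i>1$ opens at most once more than tile $i-1$ does, and each tile closes at most once more than it opens. So tile 1 opens infinitely often, and by definition its openings and closings alternate.

Suppose that tile $i<M$ eventually alternates forever, and start from one of its late closings. Then tile $i+1$ is closed with the same parity, and cannot move until tile $i$ opens. After that, tile $i$ cannot close until tile $i+1$ has opened and closed, and tile $i+1$ must then wait again. So the moves of these two tiles repeat the order

$$i\text{ opens},\quad i+1\text{ opens},\quad i+1\text{ closes},\quad i\text{ closes}.$$

By induction on $i$, the row eventually performs complete sweeps forever. So tile 1 becomes idle and then opens again, which requires its alarm to be on. Its next flip is then under (R2), a contradiction.

(ii) Rule (R1) shows that the $\rho$'s agree. Every move changes the state, so (R3) shows that no move is available and that exactly one $\lambda_s$ is on in each tile. Hence the parities in a row agree. No tile is open, since the rightmost open tile could close. Since the first tile cannot open, it is idle with its alarm off. The other alarms are off by (R2).

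(iii) In the first case the only legal flip switches the alarm off. In the second case tile 1 opens, and by (R2) it switches its alarm off before it closes. By (ii) the row performs sweeps, and it stops when it is finished. The other rows see only the $\rho$'s of this row, which do not change. □

Let $z^f$ be the terminal configuration with $\rho\equiv+1$ and all rows finished. Call a tile *blank* if $\lambda_1$ is its only register that is on, and let $z^0$ have $\rho\equiv+1$ and all tiles blank. If $f(w)=0^M$, then $z^f=z^0$.

*The circuit of a tile.* The registers are cells of level 0. Register $i$ has a single input $t_i$, and its cost is

$$\kappa_i=\tfrac14(1+m_it_i)\ \text{ for alarms},\qquad\kappa_i=\tfrac12(1+m_it_i)\ \text{ for the other registers}.\tag{6}$$

We build an acyclic circuit of gates that computes $t_i=-m_i$ if $i$ is selected, and $t_i=m_i$ if not. The circuit must find out which neighbors exist. Yet we need its values at $z^0$ to be the same in boundary tiles as in the bulk. We proceed in four stages.

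First, consider the directions left, right and down. For each of them and each register there is a gate that reads this register of the neighbor with weight 2, and the tile's own register with weight 1. If the neighbor is missing, the first arrow is missing. The gate thus copies the neighbor's register if there is one, and the tile's own register otherwise.

Second, a circuit computes a spin $\theta$. It equals $\rho$ if the tile is blank and all the copies agree with its own registers, and it equals $-\rho$ otherwise.

Third, for each of the three directions a gate reads the neighbor's $\rho$ with weight 2, and $\theta$ with weight 1. If $\theta=-\rho$, the neighbor exists exactly when this gate agrees with the first stage copy of $\rho$. If $\theta=\rho$, no register is selected, whichever neighbors exist. We call the gates of the first and third stages *receivers*.

Fourth, one gate copies $\rho$ with weight $+1$ or $-1$ according to the letter, and a circuit computes the $t_i$ from this gate and the preceding cells.

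The functions needed in the second and fourth stages are odd under reversal of all their arguments, which include $\rho$. (On arguments that cannot occur, extend them as odd functions.) To realize such a function, take a Boolean circuit for its restriction to $\rho=+1$. Replace AND by $\operatorname{sgn}(a+b-\rho)$, OR by $\operatorname{sgn}(a+b+\rho)$, and NOT by a gate with a single weight $-1$. The resulting function is odd, so it is also correct for $\rho=-1$.

At $z^0$ the two inputs of a receiver agree whenever both exist. Hence:

$$\begin{gathered}\text{At }z^0\text{ the values of the gates of a tile depend only on its letter,}\\ \text{and each receiver agrees with its input from another tile.}\end{gathered}\tag{7}$$

*Removing intersections.* Draw the cells of one tile in a square, in the same way for both letters. Put each receiver on the side facing the neighbor it reads, away from the corners and not opposite another receiver. An arrow between tiles is drawn in the tile of its source, and ends at the boundary point opposite its receiver.

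Draw all arrows as simple polygonal arcs, which avoid the other cells and have finitely many transversal double intersections. Arrange that the arrows leaving any cell are consecutive around it.

Make a list that begins with the registers and continues with the gates, each after the gates it reads. Insert each arrow just after its source, or just after the last register if its source is a register. Replace each intersection by a crossing (5), in which the arrow that comes earlier in the list supplies $a$ and the later one supplies $b$. The original weight of an arrow goes on its last piece.

Now replace each arrow in the list by the new cells met along it, in order. It receives the cell $a'$ where it was the earlier arrow, and the pair $(v,b')$, as a single entry, where it was the later one. Give the entries after the registers the levels $-20,-40,\dots$.

All the requirements on levels now hold. At a crossing, $a$ precedes $a'$, and both $a'$ and $b$ precede $(v,b')$. Every gate comes after its inputs. This includes inputs from other tiles, since they lie on arrows that start at registers, and all tiles use the same list.

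Call $m$ *settled* if $m_i=\operatorname{sgn}h_i(m)$ at every gate and $(v,a',b')=(a,a,b)$ at every crossing. Going down the list, we see that each register configuration $z$ has exactly one settled extension $m(z)$. In it the gates have the same values as in the original circuit. Also $m(-z)=-m(z)$. Define the coherent configurations

$$\sigma=m(z^0),\qquad\xi=m(z^f).$$

*The interactions.* The drawing is now planar, and the arrows leaving each cell are consecutive. They can therefore be merged into a tree that leaves the cell along one arc and has only binary branchings. A cell without outgoing arrows is given a short stub. At most four arcs now meet at each cell.

Approximate this finite drawing on a sufficiently fine $K\times K$ grid. Each cell becomes a plaquette, far from the others, and its arcs are led to different corners. The corner of the outgoing arc is the root. The three ports are interchangeable, so any cyclic order of the arcs is acceptable. The plaquette of a receiver lies along the side of the square, with the port of its external arrow on that side, and the corresponding wire ends at the opposite boundary site.

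The tile with its plaquettes removed is connected. So the unused sites can be attached to the wires as leaves, one at a time. For every $w$ and $M'$ this gives a layout of the whole network. Mark the roots of $\rho$ and $\lambda_2$. Then $\sigma$ spells $0^M$ and $\xi$ spells $f(w)$.

Choose an integer $W$ larger than the sum of the $|c_i|$ over a tile plus the sum of the $|g_e|$ over the arrows into its cells. Take $L=BK^2$, and use the interactions (a)–(c). Give a passive bond $\langle q,q'\rangle$ the value $W\sigma(q)\sigma(q')$ if it lies inside a tile, and zero otherwise. Call these interactions $\bar J$.

By (7), the restriction of $\sigma$ to a tile depends only on its letter, and so the same is true of $\bar J$. The bonds between tiles do not depend on the letters. All values lie in $\frac14\mathbb Z$. We take $J^w=D\bar J$, where $D$ is a large multiple of 4 that will depend only on $T$. Every step of this construction is effective.

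PROOF OF THEOREM 2. We begin with the ground states. Consider only the bonds of $\bar J$ inside one tile. A maximum of their energy is coherent, since otherwise some site disagrees with its leader. On coherent configurations the bonds (a) and (b) contribute a constant.

The passive bonds connect all the cells of the tile, because the wire sites form a connected set. So a coherent configuration other than $\pm\sigma$ loses at least $2W$ on the passive bonds, and it gains less than $2W$ on the arrows. Thus $\pm\sigma$ are the only maxima in the tile. Let $\gamma>0$ be a lower bound for the energy gap, valid for both letters.

By (7), the nonzero bonds between tiles, which have value 2, are satisfied by $\sigma$. There is such a bond between any two adjacent tiles. Given $\eta$, let $d$ be the number of tiles on which $\eta\ne\pm\sigma$. Let $d'$ be the number of adjacent pairs of tiles with $\eta=\sigma$ on one and $\eta=-\sigma$ on the other. At most $4K^2d+Kd'$ bonds have different spin products in $\eta$ and $\sigma$. Hence, if $\|J-D\bar J\|_\infty\le1$ and $D$ is large,

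$$H(\sigma)-H(\eta)\ge(D\gamma-8K^2)d+(4D-2K)d'\ge d+d'.\tag{8}$$

This proves (i) and (iii).

For (ii) we show that there is an absolute constant $\delta>0$ such that

$$\mu_\beta(\{\xi,-\xi\})\to1\quad\text{for the invariant measures }\mu_\beta\text{ of any family }\delta\text{-admissible for }\bar J.\tag{9}$$

If $D\ge4/\delta$, the sampler of $J/D$ is such a family, and it is the sampler of $J$ with $\beta$ rescaled. So (ii) follows from (9) and spin reversal symmetry.

Let $\nu$ be as in Lemma 1. By Lemmas 2 and 3,

$$\nu(m\text{ is not settled})\lesssim\varepsilon.\tag{10}$$

Put $\pi(z)=\nu(m(z))$. For $z\ne z'$, let $\Phi(z,z')$ be the total flux from configurations with registers $z$ to configurations with registers $z'$. For a register $i$ put $s(z,i)=\kappa_i(m(z))$. By (6), this is $0$ if the flip is legal, $\frac12$ if it is an illegal flip of an alarm, and $1$ otherwise. Costs of registers are never negative, so (3) and (10) give

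$$\pi(z)\varepsilon^{s(z,i)}\lesssim\Phi(z,z^i)\lesssim\pi(z)\varepsilon^{s(z,i)}+\varepsilon.\tag{11}$$

Changes of several registers have flux $\lesssim\varepsilon$.

We use the following observation twice. Let $G$ be a directed graph on register configurations, and suppose that $z$ cannot be reached from $z'$ in $G$. Then

$$\Phi(z,z')\le\sum_{(z_1,z_2)\notin G}\Phi(z_1,z_2).\tag{12}$$

Indeed, the left side is part of the flux into the set reachable from $z'$, and no edge of $G$ leaves that set.

First let $G$ consist of the legal flips. By (11), the right side of (12) is $\lesssim\varepsilon^{1/2}$. By Lemma 4(i), $G$ has no cycle, so (12) applies to every legal flip. Therefore

$$\pi(z)\lesssim\varepsilon^{1/2}\quad\text{if }z\text{ is not terminal}.\tag{13}$$

Now add to $G$ the flips of alarms in terminal configurations. By (11) and (13), an illegal flip of an alarm in any other configuration has flux $\lesssim\varepsilon$. So the right side of (12) is now $\lesssim\varepsilon$.

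Let $z\ne\pm z^f$ be terminal. By Lemma 4(ii), some row of $z$ is not finished. Obtain $z'$ by switching on the alarm of the first tile of that row. By Lemma 4(iii), that row is finished in every terminal configuration reachable from $z'$ in $G$. In particular $z$ is not reachable. Hence

$$\pi(z)\varepsilon^{1/2}\lesssim\Phi(z,z')\lesssim\varepsilon.$$

Together with (10) and (13), this gives $\nu(m\ne\pm\xi)\le C\varepsilon^{1/2-b\delta}$, with $b$ an absolute constant. Taking $\delta<\min(1,1/(2b))$ and using the first assertion of Lemma 1, we obtain (9). □

REMARK. Only (2) and spin reversal symmetry were used. So Theorem 2 also holds for Metropolis updates, and when the set of updated sites is drawn afresh at each step from any fixed law that charges every subset of $\Lambda$.

## 5. Limiting support for general, periodic and random interactions.

By the *deficit* we mean the least value of $\max H-H(\eta)$ over the limiting support.

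**THEOREM 3.** *The following problem is PSPACE-complete: given a rectangle and integer interactions as in (1), decide whether the algorithm works.*

*Moreover, there are constants $K$ and $J_{\max}$ such that it is PSPACE-hard to distinguish the two cases below among instances with $\|J\|_\infty\le J_{\max}$, both on squares and on strips of width $K$:*

*(a) the algorithm works for every $J'$ with $\|J'-J\|_\infty\le1$;*

*(b) the deficit is at least $|\Lambda|/K^2$ for every such $J'$.*

PROOF. The set of binary encodings of true quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer [13]), and it is decidable in linear space. Let $f(w)=0^{|w|}$ if $w$ belongs to this set, and $f(w)=1^{|w|}$ otherwise. Apply Theorem 2 to this one function, with $M'=M$ or $M'=1$. The map $w\mapsto J^w$ is the required reduction.

For membership in PSPACE, put $V(\eta,\eta')=\sum_{x:\eta'(x)\ne\eta(x)}k_x(\eta)^+$. Let $P_\eta(\varepsilon)$ be the sum, over the spanning trees on $\Omega$ directed towards $\eta$, of the product of the edge weights $\varepsilon^{V}$.

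The Markov chain tree formula ([7], Chapter 6) says that $\mu_{\tau,\beta}(\eta)$ is proportional to the same sum with the transition probabilities as weights. By (2) with $\delta=0$, the limiting support is therefore the set of $\eta$ that minimize the order of vanishing of $P_\eta$ at zero.

By the matrix-tree theorem, $P_\eta$ is a determinant over $\mathbb Z[\varepsilon]$. Its dimension and the degrees of its entries are at most exponential in the length of the input, and each coefficient of each entry is computable in polynomial space. Determinants over $\mathbb Z[\varepsilon]$ can be computed in space polylogarithmic in the size of the matrix written out in full [3]. Thus the limiting support can be enumerated, and compared with $\Omega^*$, in polynomial space. □

REMARK. At both ends of the range of $\tau$ the limiting support is the set of maxima of an explicit function. For the sequential sampler this function is $H$. For $\tau=1$ it is $\sum_x|k_x(\eta)|$, since $\prod_x\cosh(\beta k_x(\eta))$ is then a reversible measure. For $0<\tau<1$ no integer valued function of $(J,\eta)$ computable in polynomial time has this property, unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$. Indeed, with an NP oracle one could find a maximum and read off $f(w)$.

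**THEOREM 4.** *From any Turing machine $S$ one can compute $K$ and integer nearest neighbor interactions on $\mathbb Z^2$, of period $K$ in both directions, with the following property. On $\{1,\dots,KM\}^2$ with free boundary conditions, the algorithm works if $S$, started on the empty tape, does not halt within $M$ steps. Otherwise the deficit is at least $M^2$. Both statements persist if each interaction is changed by at most 1.*

*In particular, given $K$ and integer interactions of period $K$, it is undecidable whether the algorithm works on all these squares. It is also undecidable whether the deficit per site tends to zero along them.*

PROOF. Let $f(w)=1^{|w|}$ if $S$ halts within $|w|$ steps, and $f(w)=0^{|w|}$ otherwise. This is a linear space function, and a machine for it can be computed from $S$. Apply Theorem 2 with $w=0^M$ and $M'=M$. Then $J^w$ is the restriction of the periodic extension of $J^0$. Each of the last two properties holds exactly when $S$ never halts. □

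The same proof gives periodic interactions for which the algorithm works on the square of side $KM$ exactly when $M$ is prime.

We turn finally to random interactions.

**THEOREM 5.** *Let $\Lambda=\{1,\dots,N\}^2$, and let the interactions be i.i.d. with a law whose support contains an interval around zero, for instance a Gaussian law. There is $c>0$ such that, for all large $N$, the deficit is at least $cN^2$ with probability at least $1-e^{-cN^2}$.*

PROOF. Use the construction of Section 4 for the function $f(w)=1^{|w|}$, with $M=M'=1$ and $w=0$. Multiplying all interactions by a positive constant does not change the limiting support. So we may assume that the support of their law contains $[-\|J^0\|_\infty-1,\|J^0\|_\infty+1]$.

Choose $\lfloor N/(K+1)\rfloor^2$ disjoint, nonadjacent $K\times K$ blocks in $\Lambda$. Call a block *good* if its internal bonds are within 1 of $J^0$ and the bonds leaving it are within 1 of zero. These events are independent, and their probabilities are bounded below. Hence, outside an event of exponentially small probability, the number of good blocks is at least a constant times $N^2$.

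Fix a good block. Given the spins outside it, one step of the sampler defines a stochastic matrix on the configurations of the block. After rescaling $\beta$, this matrix satisfies (2) for $\bar J$, uniformly in the outside spins. Average each row over the conditional law, under $\mu_{\tau,\beta}$, of the outside spins given the block. The averaged matrix still satisfies (2), and it leaves the marginal of $\mu_{\tau,\beta}$ on the block invariant.

By (9), every configuration in the limiting support equals $\pm\xi$ on the block. Replacing it there by $\sigma$ increases $H$ by at least $D\gamma-8K^2\ge1$, as in (8), whatever the outside spins are. The blocks are nonadjacent, so these gains add up. □

## REFERENCES

[1] ALÓS-FERRER, C. and NETZER, N. (2010). The logit-response dynamics. *Games Econom. Behav.* **68** 413–427.

[2] BARAHONA, F. (1982). On the computational complexity of Ising spin glass models. *J. Phys. A* **15** 3241–3253.

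[3] BORODIN, A., COOK, S. and PIPPENGER, N. (1983). Parallel computation for well-endowed rings and space-bounded probabilistic machines. *Inform. and Control* **58** 113–136.

[4] DIJKSTRA, E. W. (1974). Self-stabilizing systems in spite of distributed control. *Comm. ACM* **17** 643–644.

[5] FABRIKANT, A. and PAPADIMITRIOU, C. H. (2008). The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond. In *Proc. 19th ACM–SIAM Symposium on Discrete Algorithms* 844–853.

[6] FERRARI, P. A., FRIGESSI, A. and SCHONMANN, R. H. (1993). Convergence of some partially parallel Gibbs samplers with annealing. *Ann. Appl. Probab.* **3** 137–153.

[7] FREIDLIN, M. I. and WENTZELL, A. D. (1984). *Random Perturbations of Dynamical Systems*. Springer, New York.

[8] FUKUSHIMA-KIMURA, B. H., KAMIJIMA, Y., KAWAMURA, K. and SAKAI, A. (2022). Stochastic optimization: Glauber dynamics versus stochastic cellular automata. arXiv:2211.06809.

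[9] GAUDRON, I. and TROUVÉ, A. (1990). Parallelization of simulated annealing for spin glasses energies. Preprint, Univ. Paris-Sud.

[10] GOLES, E., MONTEALEGRE, P., SALO, V. and TÖRMÄ, I. (2016). PSPACE-completeness of majority automata networks. *Theoret. Comput. Sci.* **609** 118–128.

[11] GU, M., WEEDBROOK, C., PERALES, Á. and NIELSEN, M. A. (2009). More really is different. *Phys. D* **238** 835–839.

[12] ORPONEN, P. (1996). The computational power of discrete Hopfield nets with hidden units. *Neural Comput.* **8** 403–415.

[13] STOCKMEYER, L. J. and MEYER, A. R. (1973). Word problems requiring exponential time. In *Proc. 5th ACM Symposium on Theory of Computing* 1–9.

[14] TROUVÉ, A. (1990). Parallel simulated annealing and effective optimization: study of the limit measure. Preprint, Univ. Paris-Sud.
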